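# Sign flips of sample partial correlations in Gaussian graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal unbiased test for an edge of a concentration graph rests on a reflection, which changes the sign of one sample partial correlation and keeps all other sample covariances. The group generated by these reflections over the missing edges of a graph is studied. It is shown that its invariant statistics are exactly the functions of the sufficient statistic and the likelihood ratio. The group is ergodic on every level set of these statistics if and only if the missing edges form a single edge or a connected graph without bridges. For the empty graph on four or more vertices, every irreducible matrix is proved to have an orbit dense in its level set, and the invariant distributions on irreducible matrices are determined. The tests that have exact level for all sample sizes are identified with the sign flip randomization tests.

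**Keywords:** Gaussian graphical model; Partial correlation; Tests of the Neyman structure; Randomization tests; Ergodicity; Reflection groups.

## 1 Introduction

A Gaussian graphical model is commonly selected by testing, for each pair of variables, that their partial correlation is zero [4]. Koldanov, Koldanov and Pardalos [1] proved that the sample partial correlation test is optimal among unbiased tests; see also [2], and [3] for the associated multiple decision procedure. Their key observation is that the determinant of the sample covariance matrix is quadratic in each off-diagonal entry, and that the conditional null distribution of this entry is symmetric between the two roots. Thus each individual hypothesis comes with a reflection. A graph asserts several hypotheses at once, so its null distributions are invariant under a group of such reflections. We ask how much of the sample covariance matrix this group randomizes.

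Special cases have been studied in other fields. For three variables and the empty graph, the reflections are the Vieta involutions of a Markov cubic surface. Up to finite index, this action was shown to be ergodic by Goldman [5]. Its orbits are finite or dense [6], its finite orbits were listed by Dubrovin and Mazzocco [7], and its stationary measures are classified in [8]. The reflections in one row of the matrix are linear, and the closures of linear reflection groups are treated in [9]. Two reflections of a biquadratic curve compose to a map of the type introduced in [10], and reflecting one coordinate at a time is known in simulation as overrelaxation [11]. We know of no results for general graphs, or for the empty graph on more than three vertices.

We prove that, for every graph, the group randomizes everything except the sufficient statistic and the determinant. We find the graphs for which this holds on every level set. For the empty graph we describe every orbit closure and show that the five exceptional orbits of [7] have no analogue in higher dimension. The passage from irrational rotations to flows is taken from [5], [12].

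Section 2 fixes the notation and states the problem. Section 3 describes products of two reflections. Invariant statistics are found in Section 4, and orbits and invariant distributions in Section 5. Section 6 applies the results to testing, and Section 7 contains final remarks.

## 2 Basic notations and problem statement

Let $S=(s_{ij})$ be the matrix of sample covariances for $n>N$ observations from an $N$-variate Gaussian distribution with covariance matrix $\Lambda$, and let $\Lambda^{-1}=(\sigma^{ij})$. On the cone of positive definite matrices, $S$ has density proportional to

$$
(\det S)^{(n-N-2)/2}\exp\left(-\tfrac n2\operatorname{tr}\Lambda^{-1}S\right).\tag{1}
$$

Put $P=S^{-1}=(p_{ij})$. The sample partial correlations are $r^{ij}=-p_{ij}/\sqrt{p_{ii}p_{jj}}$. For an unordered pair $e=ij$ with $i\ne j$ we write $s_e$, $p_e$ and $\partial_e=\partial/\partial s_e$. The matrices $S_{-i}$ and $S_{-ij}$ are obtained by deleting the indicated rows and columns.

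Fix all entries except $s_e$. As in [1], $\det S$ is a concave quadratic in $s_e$ with roots $x_1<x_2$. The matrix is positive definite exactly between the roots, and $r^{ij}=(2s_e-x_1-x_2)/(x_2-x_1)$. The *flip* $\tau_e$ changes only the entry $s_e$:

$$
\tau_e:\quad s_e\longmapsto x_1+x_2-s_e=s_e+\frac{2p_{ij}}{p_{ii}p_{jj}-p_{ij}^2}.\tag{2}
$$

It is an involution that reverses the sign of $r^{ij}$. It preserves $\det S$ and Lebesgue measure, and commutes with rescalings and sign changes of the variables. By (1), the distribution of $S$ is invariant under $\tau_{ij}$ if and only if $\sigma^{ij}=0$.

Flips are compatible with conditioning. For a set of indices $T$ with complement $C$, let

$$
S[T]=S_{TT}-S_{TC}S_{CC}^{-1}S_{CT}=(P_{TT})^{-1}.
$$

Since $\det S=\det S_{CC}\det S[T]$, we have

$$
(\tau_eS)[T]=\tau_e(S[T])\qquad\text{for } e\subset T.\tag{3}
$$

Let $G$ be a graph on $\{1,\dots,N\}$ with a nonempty set $F$ of missing edges. We regard $F$ as a graph without isolated vertices. The hypothesis $H_G$ states that $\sigma^{ij}=0$ for all $ij\in F$. Under $H_G$ the entries of $S$ outside $F$, including the diagonal, form a sufficient statistic $S_G$ for the family (1). Let $\Gamma_F$ be the group generated by $\tau_e$, $e\in F$. It preserves each *level set*

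$$
Y(S)=\{S'\text{ positive definite}:\ S'_G=S_G,\ \det S'=\det S\}.
$$

The function $\frac12\log\det S$ has first derivatives $p_e$ and negative definite Hessian

$$
h_{e,f}=\partial_fp_e=-(p_{ik}p_{jl}+p_{il}p_{jk}),\qquad e=ij,\ f=kl.\tag{4}
$$

Hence $Y=Y(S)$ is a point if $p_e=0$ for all $e\in F$. Otherwise it is the analytic boundary of a compact convex body in $\mathbb R^F$, and it is connected when $|F|\ge2$.

Let $\lambda_Y$ be the probability measure on $Y$ whose density with respect to surface measure is proportional to $(\sum_{e\in F}p_e^2)^{-1/2}$. If $Y$ is a point, let it be the point mass. This measure is $\Gamma_F$-invariant. By the coarea formula it is the conditional distribution of $S$ given $(S_G,\det S)$ under $H_G$, whatever $\Lambda$ and $n$ are. The group is *ergodic* on $Y$ if every measurable function that is invariant $\lambda_Y$-almost everywhere is constant $\lambda_Y$-almost everywhere.

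The problem is to determine the invariant statistics, the orbits and the invariant distributions of $\Gamma_F$.

## 3 Products of two flips

For distinct $e,f\in F$ define the vector field

$$
\xi_{e,f}=p_f\partial_e-p_e\partial_f .
$$

It is tangent to the level sets and has zero divergence, so its flow preserves $\lambda_Y$. Where $p_e\neq0$, the fields $\xi_{e,f}$, $f\in F\setminus\{e\}$, form a basis of the tangent space of $Y$. Direct computation gives

$$
[\xi_{e,f},\xi_{e,f'}]=h_{e,f'}\,\xi_{e,f}-h_{e,f}\,\xi_{e,f'}+h_{e,e}\,\xi_{f,f'}.
$$

Since $h_{e,e}<0$, we obtain the following transitivity property.

**(T)** Let $\mathcal L$ be a linear space of smooth vector fields on $Y$, closed under brackets and under multiplication by smooth functions. Then "$e=f$ or $\xi_{e,f}\in\mathcal L$" is an equivalence relation on $F$.

Now fix an index $i$. Let $y=(s_{ij})_{j\ne i}$ and $A=(a_{jk})=S_{-i}^{-1}$. Then

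$$
\det S=\det S_{-i}\,(s_{ii}-y^\top Ay),\qquad p_{ij}=-p_{ii}(Ay)_j,\qquad a_{jk}=p_{jk}-\frac{p_{ij}p_{ik}}{p_{ii}}.\tag{5}
$$

So $\tau_{ij}$ acts on $y$ as the reflection along the $j$-th coordinate vector, orthogonal for the inner product $A$. Define $\theta_{i;jk}\in(0,\pi)$ by

$$
\cos\theta_{i;jk}=-a_{jk}/\sqrt{a_{jj}a_{kk}} .
$$

This cosine is the partial correlation of $j$ and $k$ computed from $S_{-i}$. In particular it is a strictly increasing affine function of $s_{jk}$.

**Lemma 1.** Let $e\ne f$.

(a) If $S$ is not a periodic point of $\tau_e\tau_f$, then its iterates are equidistributed, with respect to normalized time, on the closed integral curve of $\xi_{e,f}$ through $S$.

(b) $S$ is a periodic point of $\tau_{ij}\tau_{ik}$ if and only if $p_{ij}=p_{ik}=0$ or $\theta_{i;jk}\in\pi\mathbb Q$.

(c) The periodic points of $\tau_e\tau_f$ have Lebesgue measure zero.

**Proof.** (a) Work in the $(s_e,s_f)$-plane through $S$. Since $S$ is not fixed, $(p_e,p_f)\neq0$, and the level curve of the determinant through $S$ is a closed integral curve of $\xi_{e,f}$. Each flip preserves the determinant and reverses $ds_e\wedge ds_f$, so it takes $\xi_{e,f}$ to $-\xi_{e,f}$. The product therefore commutes with the flow and acts on the curve as a shift of time. A rotation of a circle without periodic points is irrational, which proves (a).

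(b) The product of the two linear reflections is a rotation through $\pm2\theta_{i;jk}$ about the subspace $(Ay)_j=(Ay)_k=0$.

(c) The flips are rational maps, so it is enough that no positive power of $\tau_e\tau_f$ is the identity. For adjacent pairs this follows from (b). For disjoint pairs $e=ij$, $f=kl$, take $P$ with unit diagonal, $p_{ik}=p_{jl}=t\in(0,1)$, and zeros at the other pairs. Both flips fix $P^{-1}$. Their differentials in the $(s_e,s_f)$-plane are reflections along the axes that preserve the Hessian (4), where $h_{e,e}=h_{f,f}=-1$ and $h_{e,f}=-t^2$. The product is a rotation through $\pm2\arccos t^2$, which has infinite order for suitable $t$. ∎

## 4 Invariant statistics

**Theorem 1.**

(a) For every graph $G$, the group $\Gamma_F$ is ergodic on $Y(S)$ for almost all $S$. Consequently, a statistic is almost everywhere invariant under all $\tau_e$, $e\in F$, if and only if it is almost everywhere a function of $(S_G,\det S)$.

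(b) The group is ergodic on every level set if and only if $F$ is a single edge or a connected graph without bridges.

**Proof.** If $|F|=1$, a level set has at most two points and the flip acts transitively on it. Let $|F|\ge2$, let $Y$ be a level set that is not a point, and let $g$ be a bounded invariant function on $Y$. Denote by $\mathcal L$ the space of smooth vector fields on $Y$ that annihilate $g$ in the sense of distributions. Property (T) applies to $\mathcal L$. Since $Y$ is connected, $g$ is constant as soon as $\mathcal L$ contains all $\xi_{e,f}$.

We first note that

$$
\xi_{e,f}\in\mathcal L\quad\text{if the periodic points of }\tau_e\tau_f\text{ are }\lambda_Y\text{-null}.\tag{6}
$$

Indeed, by Lemma 1(a) the ergodic averages of a continuous function under $\tau_e\tau_f$ then converge almost everywhere to a function invariant under the flow of $\xi_{e,f}$. By the mean ergodic theorem such limits are dense among the $\tau_e\tau_f$-invariant functions in $L^2(\lambda_Y)$. Hence $g$ is invariant under the flow.

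By Lemma 1(c) and the coarea formula, the condition in (6) holds for all $e,f$ on almost every level set. This proves (a).

*Necessity in (b).* Take a level set with unit diagonal, zeros on the edges of $G$, and determinant less than one. If $F$ is disconnected, the determinant of the block belonging to one component is a continuous nonconstant invariant. If $e$ is a bridge, changing the signs of the variables on one side of it changes only $s_e$. Then the determinant is even in $s_e$, and $|s_e|$ is such an invariant.

*Sufficiency in (b).* Let $F$ be connected and without bridges. By (T) it is enough to show that $\xi_{ij,ik}\in\mathcal L$ whenever $ij,ik\in F$. Let $F_i$ be the set of edges of $F$ not containing $i$. We use the following statement.

**Lemma 2.** If $\theta_{i;jk}$ is constant on $Y$, then $j$ and $k$ lie in different components of $F_i$. Moreover, $a_{uv}=0$ on $Y$ for all $u$ in the component of $j$ and all $v$ in the component of $k$.

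**Proof of the Lemma.** The projection of $Y$ to $\mathbb R^{F_i}$ equals the projection of the convex body that it bounds, so it has interior points. Therefore a rational identity in $S_{-i}$ that holds on $Y$ holds identically in the variables $s_e$, $e\in F_i$.

Let $c=\cos\theta_{i;jk}$ be constant. Then $jk\notin F$, because $c$ is strictly increasing in $s_{jk}$. As $ij$ is not a bridge, $F_i$ contains an edge $jj'$, and $j'\ne k$. The square of the $(j,k)$ cofactor of $S_{-i}$ equals $c^2\det S_{-ij}\det S_{-ik}$. As a polynomial in $s_{jj'}$, the first determinant is a positive constant and the second is a quadratic with distinct roots. Thus $c=0$, that is, $a_{jk}\equiv0$.

If $a_{uv}\equiv0$ and $uu'\in F_i$, then

$$
0\equiv\partial_{uu'}a_{uv}=-a_{uu}a_{u'v}-a_{uu'}a_{uv},
$$

so $a_{u'v}\equiv0$. The same applies to the second index. Hence the vanishing extends over both components, and they are distinct because $a_{kk}>0$. ∎

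We return to the theorem. Put $e=ij$ and $f=ik$. The function $p_e$ is nonzero at a point of $Y$ where $s_e$ is maximal, so by analyticity its zero set is null. If $\theta_{i;jk}$ is not constant, its level sets are also null, and $\xi_{e,f}\in\mathcal L$ by Lemma 1(b) and (6). By Lemma 2 this covers any two consecutive edges of a cycle of $F$.

Suppose that $\theta_{i;jk}$ is constant. Choose $e'=jj'$ following $e$ on a cycle, and $f'=kk'$ following $f$ on a cycle. Then $\xi_{e,e'},\xi_{f,f'}\in\mathcal L$. Put $w_{uv}=p_{iu}p_{iv}/p_{ii}$. By Lemma 2 and (5), $p_{uv}=w_{uv}$ for $u\in\{i,j,j'\}$ and $v\in\{i,k,k'\}$. Hence (4) gives

$$
h_{b,b'}=-2w_bw_{b'}\qquad\text{for } b\in\{e,e'\},\ b'\in\{f,f'\}.
$$

Also $w_e=p_e$ and $w_{e'}=p_{e'}-a_{e'}$, and likewise for $f,f'$. It follows that $\xi_{e,e'}p_{b'}=-2p_ea_{e'}w_{b'}$ and $\xi_{f,f'}p_b=-2p_fa_{f'}w_b$. Therefore

$$
[\xi_{e,e'},\xi_{f,f'}]=2p_fa_{f'}\,\xi_{e,e'}-2p_ea_{e'}\,\xi_{f,f'}-2a_{e'}a_{f'}\,\xi_{e,f}.
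$$

Thus $a_{e'}a_{f'}\xi_{e,f}\in\mathcal L$.

The factor $a_{e'}a_{f'}$ depends only on $S_{-i}$, so it is constant along the flow of $\xi_{e,f}$. Hence $a_{e'}a_{f'}g$ is invariant under this flow. Neither $a_{e'}$ nor $a_{f'}$ vanishes identically on $Y$, because $\partial_{e'}a_{e'}<0$ and $\partial_{f'}a_{f'}<0$. The factor is therefore nonzero almost everywhere, and $g$ itself is invariant under the flow. So $\xi_{e,f}\in\mathcal L$. ∎

The likelihood ratio for $H_G$ is $(\det S/\det\widehat\Lambda)^{n/2}$, where the restricted maximum likelihood estimate $\widehat\Lambda$ depends only on $S_G$. Thus, given the sufficient statistic, a flip-invariant test can use nothing but the likelihood ratio. For one missing edge this is the reduction to $|r^{ij}|$ found in [1].

## 5 Orbits and invariant distributions for the empty graph

In this section $F$ consists of all pairs and $\Gamma=\Gamma_F$. A level set consists of the matrices with a given diagonal and determinant.

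Call $S$ *irreducible* if no permutation of the indices makes it block diagonal. Equivalently, the graph of nonzero off-diagonal entries of $S$ is connected; equivalently, that of $P$ is connected. For a block diagonal matrix, flips between blocks do nothing, and a flip inside a block acts on that block alone. So irreducibility is preserved, and every orbit is a product of orbits of irreducible blocks. Blocks of size at most two have finite orbits.

For a $3\times3$ correlation matrix put $(u,v,w)=2(s_{23},s_{13},s_{12})$. The flips are $u\mapsto vw-u$ and its two analogues, and $\det S=1-(u^2+v^2+w^2-uvw)/4$. We use the following classification.

**Theorem (Dubrovin and Mazzocco [7]).** If an irreducible positive definite $3\times3$ correlation matrix has a finite orbit, then, after a permutation and sign changes of the variables, the orbit contains one of the triples

$$
(1,1,0),\quad(1,\omega,0),\quad(1,\omega',0),\quad(\omega,\omega',0),\quad(1,\sqrt2,0),\tag{7}
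$$

where $\omega,\omega'=(1\pm\sqrt5)/2$.

In [7] this is stated for the braid group, whose generators are flips composed with permutations and sign changes. These last maps form a finite group normalizing $\Gamma$, which gives the form above. In higher dimension there are no exceptions.

**Theorem 2.** Let $N\ge4$, let $Y$ be a level set that is not a point, and let $Y^\circ$ be the set of its irreducible matrices.

(a) The orbit of every $S\in Y^\circ$ is dense in $Y$.

(b) $\lambda_Y$ is the only $\Gamma$-invariant probability measure carried by $Y^\circ$.

**Proof.** Call $S$ *resonant* if every matrix in its orbit is a periodic point of every product $\tau_{ij}\tau_{ik}$. We first exclude resonance, and then show that one irrational rotation is enough to reach an open set.

**Lemma 3.** For $N\ge4$ no irreducible matrix is resonant.

**Proof of the Lemma.** Suppose that $S$ is irreducible and resonant. Choose a set $T$ of four indices that is connected in the graph of $P$. By (3), $S[T]$ is irreducible and resonant. So we may assume that $S$ is a $4\times4$ correlation matrix.

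By (2), all entries of the matrices in an orbit, and all the numbers $\cos^2\theta_{i;jk}$, lie in one finitely generated field. The algebraic numbers in such a field form a finite extension of $\mathbb Q$, while the degree of $\cos 2\theta$ tends to infinity with the denominator of $\theta/\pi$. Hence only finitely many rational multiples of $\pi$ occur as angles $\theta_{i;jk}$ along any orbit. Steps 1 and 2 below apply to every matrix in the orbit of $S$ and to every labelling of the indices.

*Step 1. If $S_{-i}$ is irreducible, each $\cot\theta_{i;jk}$ belongs to*

$$
\mathcal C=\{0,\ \pm\cot\tfrac{2\pi}5,\ \pm\cot\tfrac\pi3,\ \pm1,\ \pm\cot\tfrac\pi5\}\approx\{0,\pm0.3249,\pm0.5774,\pm1,\pm1.3764\}.
$$

The three flips in row $i$ generate a linear reflection group $W$ in $\mathbb R^3$. It is irreducible because the Gram matrix $A$ of the reflecting vectors is irreducible.

Suppose $W$ is infinite. The identity component of its closure cannot be a circle, since the axis of that circle would be invariant. So the closure contains all rotations, and the orbit of $y\ne0$ is dense in an ellipsoid. On this ellipsoid $\theta_{j;ik}$ is analytic and nonconstant, and $p_{ij}$ is a nonzero linear function by (5). Hence at some point of the orbit $p_{ij}\ne0$ and $\theta_{j;ik}$ avoids the finitely many rational values. By Lemma 1(b) this contradicts resonance.

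Therefore $W$ is the symmetry group of the tetrahedron, the cube or the icosahedron. Its rotations have order at most five, which proves the claim.

*Step 2. If $S[\{1,2,3\}]$ is irreducible, then at most one of the numbers $b_j=s_{j4}$, $j=1,2,3$, is nonzero.*

The correlations of $S[\{1,2,3\}]$ are

$$
z_{jk}=\frac{s_{jk}-b_jb_k}{\sqrt{(1-b_j^2)(1-b_k^2)}} .
$$

The flips $\tau_{12},\tau_{13},\tau_{23}$ keep the $b_j$ and act on $(z_{jk})$ as in dimension three. This $3\times3$ matrix is irreducible and resonant. By Lemma 1(b), all correlations along its orbit are cosines of rational multiples of $\pi$. So the orbit is finite and is described by (7).

Each orbit in (7) is stable under sign changes of the variables, since $(u,v,0)$ flips to all of $(\pm u,\pm v,0)$. The first three orbits contain $(1,1,1)$, $(\omega,\omega,\omega)$ and $(\omega',\omega',\omega')$ respectively. The fourth contains $(-1,\omega',-1)$ and $(\omega,-1,-1)$. These four orbits are therefore stable under permutations, and on them every $z_{jk}$ takes the values $0,\pm\frac12$. The fifth orbit contains $(1,0,\sqrt2)$. On it one correlation takes the values $\pm\frac12$, and the other two take the values $0,\pm1/\sqrt2$.

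For $\{i,j,k\}=\{1,2,3\}$, the number $\cot\theta_{i;k4}$ equals $(b_k-b_js_{jk})/\sqrt{\det S_{-i}}$. In terms of $z=z_{jk}$ it is

$$
t_{jk}(z)=\frac{b_k\sqrt{(1-b_j^2)/(1-b_k^2)}-b_jz}{\sqrt{1-z^2}} .
$$

The matrix $S_{-i}$ is irreducible when at least two of $b_j,b_k,z$ are nonzero. In that case $t_{jk}(z)\in\mathcal C$ by Step 1.

Suppose $b_jb_k\neq0$ and $z_{jk}$ takes the values $0,\pm z$, where $z=\frac12$ or $z=1/\sqrt2$. Then

$$
t_{jk}(z)+t_{jk}(-z)=\frac{2\,t_{jk}(0)}{\sqrt{1-z^2}},\qquad t_{jk}(0)\in\mathcal C\setminus\{0\}.
$$

To three decimals, the absolute value of the right side is one of

$$
0.750,\ 0.919,\ 1.333,\ 1.633,\ 2.309,\ 2.828,\ 3.179,\ 3.893 .
$$

The sums of two elements of $\mathcal C$ that exceed $0.7$ are

$$
0.799,\ 0.902,\ 1,\ 1.051,\ 1.155,\ 1.325,\ 1.376,\ 1.577,\ 1.701,\ 1.954,\ 2,\ 2.376,\ 2.753 .
$$

The lists are disjoint, so this case is impossible.

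Consequently, if $b_1b_2\ne0$, the orbit is the fifth one, $z_{12}$ takes the values $\pm\frac12$, and $b_3=0$. For $j=1,2$ both

$$
t_{j3}(1/\sqrt2)=-b_j\qquad\text{and}\qquad t_{3j}(1/\sqrt2)=\sqrt2\,b_j/\sqrt{1-b_j^2}
$$

lie in $\mathcal C$. The choice $|b_j|=\cot\frac{2\pi}5$ gives the second number the absolute value $0.486$, so $|b_1|=|b_2|=1/\sqrt3$. But then one of $t_{12}(\pm\frac12)$ has absolute value $\frac13\notin\mathcal C$. This proves Step 2.

*Step 3.* The connected graph of $P$ has at least two vertices whose removal leaves it connected. By Step 2, each of them has degree one in the graph of $S$. Thus every matrix in the orbit has at least two vertices of degree one.

Let $4$ be one of these removable vertices. The irreducible matrix $(z_{jk})$ has at most one zero correlation, and flipping it makes all three nonzero. Since all products $b_jb_k$ with $j\ne k$ vanish, we then have $s_{12}s_{13}s_{23}\ne0$. Now only the vertex $4$ has degree one, a contradiction. ∎

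Next we introduce Markov kernels on $Y$. Each flip defines a deterministic kernel. For adjacent pairs $e,f$, let $Q_{e,f}(S,\cdot)$ be the point mass at $S$ if $S$ is periodic for $\tau_e\tau_f$, and the normalized time measure of Lemma 1(a) otherwise. Let $\mathcal Q$ be the countable set of finite products of all these kernels. By Lemma 1(a) and dominated convergence, every $Q\in\mathcal Q$ preserves every finite $\Gamma$-invariant measure, and $Q(S,\cdot)$ is carried by the closure of the orbit of $S$.

**Lemma 4.** For every $S\in Y^\circ$ there are $Q\in\mathcal Q$ and a nonempty open set $M\subset Y$ such that the restriction of $\lambda_Y$ to $M$ is absolutely continuous with respect to $Q(S,\cdot)$.

**Proof of the Lemma.** We use a maximal dimension argument of the kind familiar in control theory [13]. Call a connected analytic submanifold $M\subset Y^\circ$ *attainable* if its volume measure is absolutely continuous with respect to $Q(S,\cdot)$ for some $Q\in\mathcal Q$. The point $S$, with counting measure, is attainable, and flips preserve attainability. Take an attainable $M$ of maximal dimension. By Lemma 3, after applying flips to $M$ we may assume that it contains a point $S'$ that is not periodic for some $\tau_{ij}\tau_{ik}$.

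Write $e\sim f$ if $e=f$ or $\xi_{e,f}$ is tangent to $M$. By (T) this is an equivalence relation. It is enough to prove that all pairs are equivalent, for then $M$ is open in $Y$. We need two facts, valid for any distinct $i,j,k$.

*(i) If $\theta_{i;jk}$ is not identically equal on $M$ to a rational multiple of $\pi$, then $ij\sim ik$.*

By analyticity, $\theta_{i;jk}/\pi$ is irrational almost everywhere on $M$. Suppose $\xi_{ij,ik}$ is not tangent to $M$ at some point. Then its flow embeds $M_0\times(-\varepsilon,\varepsilon)$ in $Y^\circ$, for a small connected neighbourhood $M_0\subset M$ of that point. A set that is null for $(QQ_{ij,ik})(S,\cdot)$ is null for the time measure on the curve through almost every point of $M_0$. By Fubini's theorem the embedded manifold is attainable. This contradicts maximality.

*(ii) If $ij\sim ik$ and $(p_{ij},p_{ik})\ne0$ at $S'$, then $ij\sim jk$.*

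In this case $M$ contains an arc of an ellipse in the $(s_{ij},s_{ik})$-plane. Along this arc $s_{ik}$ varies, and it is the only entry of $S_{-j}$ that does. So $\theta_{j;ik}$ is not constant, and (i) applies.

By the choice of $S'$, facts (i) and (ii) give a set $T$ of three indices with the following property: all pairs in $T$ are equivalent, and $p_e(S')\ne0$ for some $e\subset T$. We show that any set $T$ with this property and $3\le|T|<N$ can be enlarged.

Since $S'$ is irreducible, there are $l\notin T$ and $j_0\in T$ with $p_{lj_0}(S')\neq0$. Let only the entries $s_e$, $e\subset T$, vary. In the space of these entries the level set of the determinant through $S'$ is a hypersurface. Its tangent spaces are spanned by the fields $\xi_{e,f}$ with $e,f\subset T$, so $M$ contains a neighbourhood of $S'$ in it.

The numbers $\cos\theta_{l;jk}$, $jk\subset T$, are the partial correlations of $(S_{-l})[T]$. This matrix has a fixed diagonal, and its off-diagonal entries are the $s_{jk}$ shifted by constants. A positive definite matrix is a smooth function of its diagonal and its partial correlations. Hence the angles $\theta_{l;jk}$ form a coordinate system, and at most one of them is constant on a piece of hypersurface.

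By (i), $lj\sim lk$ for all pairs $jk\subset T$ with at most one exception. As $|T|\ge3$, transitivity removes the exception. By (ii), $lj_0\sim j_0k$ for $k\in T\setminus\{j_0\}$. So all pairs in $T\cup\{l\}$ are equivalent, and induction completes the proof. ∎

We can now finish the theorem. By Lemma 4 the orbit closure of any $S\in Y^\circ$ has positive measure. The complete graph has no bridges, so by Theorem 1(b) this closure has full measure. Being closed, it equals $Y$. This proves (a).

For (b), note that $\lambda_Y(Y^\circ)=1$, since each set $\{s_e=0\}$ is null. Let $\nu$ be an invariant probability measure on $Y^\circ$. Its singular part $\nu_s$ with respect to $\lambda_Y$ is invariant and is carried by a $\lambda_Y$-null set $B$. Since $\nu_sQ=\nu_s$, for $\nu_s$-almost every $S$ we have $Q(S,B)=1$ for all $Q\in\mathcal Q$. By Lemma 4 no $S\in Y^\circ$ has this property, so $\nu_s=0$. The density of $\nu$ is then invariant, and it is constant by Theorem 1(b). ∎

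Disintegration turns part (b) into a characterization. Consider a random positive definite matrix of order $N\ge4$ that is almost surely irreducible. Suppose that each off-diagonal entry, given all other entries, is symmetric about the midpoint of its admissible interval. Then, given its diagonal and determinant, the matrix is distributed as the sample covariance matrix of independent Gaussian variables. No density needs to be assumed. For $N=3$ this is false, as the uniform distributions on the orbits (7) show.

## 6 Randomization tests

Let $G$ again be arbitrary. Put $S_0=S$ and $S_k=\tau_{e_k}S_{k-1}$, where the $e_k$ are independent and uniform on $F$. For a bounded measurable $\varphi$ write $\bar\varphi(S)=\int\varphi\,d\lambda_{Y(S)}$. The next result is an analogue of the classical description of similar tests as permutation tests [14].

**Theorem 3.**

(a) For almost all $S$, with probability one, $m^{-1}\sum_{k<m}\varphi(S_k)\to\bar\varphi(S)$ as $m\to\infty$.

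(b) A test $\varphi(S)$ satisfies $E\varphi(S)=\alpha$ for all $\Lambda$ in $H_G$ and all $n>N$ if and only if this limit equals $\alpha$ almost everywhere.

**Proof.** A set that is invariant for the Markov chain $(S_k)$ is invariant under every flip, up to null sets. By Theorem 1(a) the stationary chain with distribution $\lambda_Y$ is ergodic for almost all $Y$. Birkhoff's theorem gives (a).

Under $H_G$ we have $E\varphi=E\bar\varphi$, which gives sufficiency in (b). Conversely, write $\bar\varphi-\alpha=\psi(S_G,\det S)$. By (1) and uniqueness of Laplace transforms, for almost all $S_G$,

$$
\int\psi(S_G,\det S)\,(\det S)^{(n-N-2)/2}\prod_{e\in F}ds_e=0\qquad\text{for all }n>N.
$$

The domain of integration is bounded. Taking $n=N+2,N+4,\dots$, we see that all moments of a finite signed measure on a bounded interval vanish. Hence $\psi=0$ almost everywhere. ∎

For any statistic $U$, the quantity $\pi_U(S)=\lambda_{Y(S)}\{S':U(S')\ge U(S)\}$ is a valid p-value for $H_G$. By (a) it can be approximated using flips alone. Since the chain is reversible, the method of [15] also gives valid p-values from finitely many flips. Unlike the exact tests of [1] and [16], these tests do not use the sample size.

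With one missing edge, (b) forces $\varphi\le2\alpha$, so not knowing $n$ destroys the power. With many missing edges the loss can disappear. For $n\ge2N\to\infty$, the critical value $c$ of the Bonferroni procedure with optimal individual tests in [1] satisfies $(n-N)c^2\sim4\log N$. The flip test detects the presence of an edge at the same threshold.

**Proposition.** Let $G$ be empty and $U=\max_{i<j}|r^{ij}|$. Let $N\to\infty$ and $n\ge2N$. Suppose that the only nonzero population correlation is $\rho$, between the first two variables, and that $(n-N)\rho^2/\log N\to\kappa\in(4,\infty)$. Then $\pi_U(S)\to0$ in probability.

**Proof.** Put $m=n-N$ and $c^2=\kappa'\log N/m$, where $4<\kappa'<\kappa$. Let $R=(r_{ij})$ be the sample correlation matrix. By scale invariance, $\lambda_{Y(S)}\{U>c\}$ is a function $q(\det R)$. Under independence $1-(r^{ij})^2$ has the distribution $Be(m/2,1/2)$, which is stochastically larger than $Be(m/2,1)$. Hence, under independence,

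$$
E\,q(\det R)=\Pr(U>c)\le N^2(1-c^2)^{m/2}\le N^{2-\kappa'/2}\to0 .
$$

Both under independence and under the alternative,

$$
-\log\det R=-\log(1-r_{12}^2)+Z,\qquad Z=-\sum_{i=3}^N\log B_i,
$$

where the $B_i\sim Be(\frac{n-i}2,\frac{i-1}2)$ are independent of each other and of $r_{12}$ [17]. Each $-\log B_i$ has a log-concave density. Its variance is $\psi_1(\frac{n-i}2)-\psi_1(\frac{n-1}2)\ge2(i-1)/n^2$, because the trigamma function satisfies $-\psi_1'(x)\ge x^{-2}$. So $Z$ has a log-concave density and, for $N\ge4$, standard deviation at least $N/(2n)$.

A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation [18]. A shift by $h$ therefore changes the distribution of $Z$ by at most $2n|h|/N$ in total variation. In both models $-\log(1-r_{12}^2)=O_P(\log N/n)$. Thus the total variation distance between the two distributions of $\det R$ tends to zero, and $q(\det R)\to0$ in probability under the alternative as well.

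Finally, $r^{12}$ is distributed as an ordinary sample correlation from $m+2$ observations [17], so $r^{12}=\rho+O_P(m^{-1/2})$. With probability tending to one $U>c$, and then $\pi_U(S)\le q(\det R)$. ∎

## 7 Concluding remarks

The symmetry behind one optimal individual test exchanges only two points. Taken together, these symmetries generate the whole conditional null distribution given the sufficient statistic and the determinant. Two questions are not settled here. Theorem 3 gives no rate of convergence, and it holds for almost every starting matrix; for the empty graph with $N\ge4$ it is natural to ask whether random flips equidistribute from every irreducible matrix. For a general graph, the exceptional orbits remain to be classified.
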